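# A Convex Body on Which Averaged Bregman Projections Fail for Every Legendre Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative averaging of entropic projections solves stochastic convex feasibility problems in the positive orthant. We ask whether every open convex set carries a Legendre function that can replace the entropy in this method. The answer is negative in all sufficiently large dimensions. We construct a bounded open convex set on which, for every Legendre function, the method fails from an open set of initial points on some consistent problem with two suitably weighted compact convex sets. In dimension at most three, every bounded open convex set carries a Legendre function for which the method solves all problems having a solution in that set.

**Keywords:** stochastic convex feasibility problem, Bregman projection, Legendre function, spurious fixed point, Cantor function

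## 1. Introduction

**1.1.** Let $U\subset\mathbf R^n$ be nonempty, open and convex. A *Legendre function with zone* $U$ is a strictly convex differentiable function $f:U\to\mathbf R$ such that $|\nabla f(x^k)|\to\infty$ whenever $x^k$ converges to a boundary point. By [13, Lemma 26.2], the last requirement is equivalent to

$$\lim_{t\searrow0}\frac{d}{dt}f(z+t(x-z))=-\infty\qquad(z\in\partial U,\ x\in U).\tag{1}$$

Put $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. If a closed convex set $Q$ meets $U$, the *Bregman projection* $\Pi_Q(x)$ of $x\in U$ is the minimizer of $D_f(\cdot,x)$ over $Q\cap U$. It exists because of (1), see [1, Theorem 3.12], so $f$ itself enforces the constraint of staying in $U$. It is the unique $y\in Q\cap U$ with

$$\langle\nabla f(y)-\nabla f(x),q-y\rangle\ge0\qquad(q\in Q).\tag{2}$$

Consider a measurable family of closed convex sets $Q_\omega$, indexed by a complete probability space $(\Omega,\mathcal A,\mu)$. The *stochastic convex feasibility problem* asks for an *almost common point*, that is, a point lying in almost every $Q_\omega$. The *averaged projection method* is

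$$x^{k+1}=\Pi(x^k),\qquad \Pi(x)=\int_\Omega\Pi_{Q_\omega}(x)\,d\mu(\omega).\tag{3}$$

**1.2.** Butnariu, Censor and Reich [4] studied (3) for $f(x)=\sum x_i\ln x_i$, whose zone is $\mathbf R^n_{++}$. They proved convergence to an almost common point, provided one exists and the closed convex hull of the sets lies in the zone. In Sections 1.4 and 1.5 of their paper they asked for a large supply of other functions, so that the function could be adapted to the problem.

We ask whether this supply is large enough to cover all zones. *Does every open convex set carry some Legendre function for which (3) solves all consistent problems?* Condition (1) is what makes the question nontrivial, since $|x|^2$ works on any set if (1) is dropped.

**1.3.** The answer is no. Theorem 3.6 gives, in every sufficiently large dimension, a bounded zone on which every Legendre function fails. No smoothness beyond differentiability is assumed. The failure occurs for two compact convex subsets of the zone whose intersection contains a ball. For suitable weights and an open set of initial points, the method reaches in one step a fixed point that belongs to neither set.

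Proposition 4.1 shows that no such bounded zone exists in dimension at most three. We do not determine the least dimension in which one exists.

**1.4.** The extensions of [4] known to us impose further conditions on $f$. The method was carried over to totally convex functions on Banach spaces in [5, 6], under hypotheses such as convexity of $D_f(z,\cdot)$. Byrne and Censor [7] assume joint convexity of $D_f$, and Bauschke and Borwein [2] characterized both properties. These are sufficient conditions, so excluding them on a zone would not exclude convergence.

The closest geometric obstruction is due to Pauwels [12]: a continuous Legendre function on a convex body can satisfy Bregman's boundary axioms only if the body is a polytope. That result concerns a hypothesis used for limits on the boundary. Ours concerns the algorithm itself, with all data in the interior.

The obstruction comes from the averaging. If one projects onto a randomly drawn set at each step, then for every Legendre function with bounded zone containing a solution, the Bregman distance to the solution set tends to zero almost surely [8, Theorem 3.7].

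**1.5.** In Section 2 we show that a function for which the method never fails in this way has a Hessian, and that the Hessian varies at a controlled rate. In Section 3 we build a boundary that resembles a high-dimensional $\ell_p$ ball, with $p<2$, at every scale. A random walk then finds a path to the boundary along which the Hessian grows too slowly for (1).

The idea that a smooth function on $\ell_p$ changes little along a sum of many small steps goes back to Kurzweil [9] and to Bonic and Frampton [3]. Here it is repeated at infinitely many scales in one finite dimension.

## 2. Functions without traps: existence of the Hessian

**2.1.** In this section $f$ is strictly convex and differentiable on an open convex set $U$. Then $F=\nabla f$ is continuous and strictly monotone.

**Definition.** A *trap* for $f$ consists of points $y_1\ne y_2$, $x$ and $z$ in $U$, with $x$ strictly between $y_1$ and $y_2$, such that

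$$\langle F(y_i)-F(x),z-y_i\rangle>0,\qquad i=1,2.\tag{4}$$

If $\Lambda$ is an injective affine map into $U$, then $\Lambda$ sends traps for a positive multiple of $f\circ\Lambda$ to traps for $f$.

**Lemma.** *If $f$ has a trap, there are compact convex sets $Q_1,Q_2\subset U$ whose intersection contains a ball, positive weights, and a point $x\notin Q_1\cup Q_2$, such that $\Pi(x')=x$ for all $x'$ near $x$.*

**Proof:** Write $x=\mu_1y_1+\mu_2y_2$ as a convex combination. Let $Q_i$ be the convex hull of $y_i$ and a small closed ball about $z$. By (2), (4) and continuity, $\Pi_{Q_i}(x')=y_i$ for $x'$ near $x$. Hence $\Pi(x')=x$. Since $\Pi_{Q_i}(x)\neq x$, we have $x\notin Q_i$. □

**2.2.** The absence of traps forces regularity.

**Proposition.** *If $n\ge2$ and $f$ has no trap, then $f$ is twice differentiable, and $\nabla^2f$ is positive definite and locally Lipschitz.*

**Proof:** The assertion is local. We work with small displacements near the centre of a compact ball in $U$. Fix $r>0$ smaller than the distance from this ball to the complement of $U$. Constants may depend on $f$ and on the ball.

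*Step 1: tangent directions.* For $x\ne y$ put $\theta(x,y)=(F(y)-F(x))/|F(y)-F(x)|$. Let $x$ lie strictly between $y_1$ and $y_2$, and write $\theta_i=\theta(x,y_i)$ and $s=|\theta_1+\theta_2|$. If $s>0$, the point $z=x+r(\theta_1+\theta_2)/s$ satisfies $\langle\theta_i,z-y_i\rangle\ge rs/2-|y_1-y_2|$. As there is no trap,

$$|\theta(x,y_1)+\theta(x,y_2)|\le2|y_1-y_2|/r.\tag{5}$$

Let $d$ be a unit vector. Comparing $\theta(x,x+sd)$, for $0<s\le t$, with $-\theta(x,x-td)$ shows that $\tau(x,d)=\lim_{s\searrow0}\theta(x,x+sd)$ exists uniformly. Thus $\tau$ is continuous, and it is odd in $d$ by (5). Using also $\theta(y,x)=-\theta(x,y)$, we get

$$\theta(x,x+sd)=\tau(x,d)+O(s),\qquad\tau(x+sd,d)=\tau(x,d)+O(s).\tag{6}$$

Moreover, $\langle\tau(x,d),d\rangle>0$. Suppose otherwise, and take

$$y_1=x+sd,\qquad y_2=x-td,\qquad z=x+2sd-\varepsilon\tau(x,d).$$

For small $\varepsilon>0$, strict monotonicity gives (4) for $i=1$. As $t\searrow0$, the number $\langle\theta(x,y_2),z-y_2\rangle$ tends to a limit that is at least $\varepsilon$. This yields a trap.

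*Step 2: the Hessian up to a factor.* Let $f_\varepsilon$ be a standard mollification of $f$. The matrix $\nabla^2f_\varepsilon(x)$ is positive semidefinite. It is nonzero, because the distributional Hessian of $f$ is a positive semidefinite measure that vanishes on no ball. Let $A$ be a limit point, as $\varepsilon\to0$, of these matrices divided by their traces.

A difference quotient of $\nabla f_\varepsilon$ at $x$ in direction $d$ is an average of positive multiples of $\theta(x',x'+sd)$ with $|x'-x|\le\varepsilon$. For small $\varepsilon$ and $s$, these vectors lie in any prescribed circular cone about $\tau(x,d)$. Hence $Ad$ is a nonnegative multiple of $\tau(x,d)$.

So $\tau(x,d)$ lies in the range of $A$ for $d\notin\ker A$, and by continuity for all $d$. Since $\langle\tau(x,d),d\rangle>0$, the kernel is trivial. We have obtained a positive definite matrix $A(x)$ of trace one with

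$$\tau(x,d)=A(x)d/|A(x)d|.$$

This identity determines $A(x)$. The same reasoning applies to limit points of $A(x^k)$ when $x^k\to x$, so $A$ is continuous.

*Step 3: $A$ is Lipschitz.* Write $A[h,k]=\langle Ah,k\rangle$, and let $h,k$ have lengths bounded above and below. By (6),

$$|A(x+sh)[h,k]|\le C\big(|A(x)[h,k]|+|s|\big).$$

By symmetry of $A$, the same holds for a displacement along $k$. Therefore $A(x)[h,k]=0$ implies $A(x+sh+s'k)[h,k]=O(|s|+|s'|)$.

Let $e,e'$ be orthonormal for $A(x)$ and let $y=x+te$. The pairs $(e,e')$ and $(e+e',e-e')$ give

$$A(y)[e,e']=O(t),\qquad A(y)[e',e']=A(y)[e,e]+O(t).$$

As $e'$ is arbitrary, $A(y)=A(y)[e,e]\,A(x)+O(t)$. Taking traces gives $A(y)=A(x)+O(t)$.

*Step 4: the factor.* Define the symmetric function

$$\kappa(x,y)=|F(y)-F(x)|\,/\,|A(\tfrac{x+y}2)(y-x)|.$$

If $x,y,x'$ are within $2t$ of each other, then (6) and Step 3 give

$$F(y)-F(x)=\kappa(x,y)\big(A(x')(y-x)+O(t^2)\big).\tag{7}$$

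Let $d,d'$ have lengths in $[t/2,t]$ and form an angle in $[\pi/4,3\pi/4]$. Put $\kappa_1=\kappa(x,x+d)$, $\kappa_2=\kappa(x,x+d')$ and $\kappa_3=\kappa(x+d,x+d')$. Summing (7) around the triangle gives

$$(\kappa_1-\kappa_3)d-(\kappa_2-\kappa_3)d'=O(t^2\max_i\kappa_i).$$

Hence $\ln(\kappa_1/\kappa_2)=O(t)$. The restriction on the angle can be dropped, because for $n\ge2$ some third vector forms an admissible angle with both $d$ and $d'$.

Summing over dyadic scales, we find that $\rho(x)=\lim_{y\to x}\kappa(x,y)$ exists in $(0,\infty)$ and that $\ln\kappa(x,y)=\ln\rho(x)+O(|y-x|)$. Since $\kappa$ is symmetric, $\ln\rho$ is Lipschitz. Now (7) shows that $\nabla^2f=\rho A$. □

**2.3.** We next bound the variation of the Hessian when two auxiliary variables are available. Let $P\subset\mathbf R^d$ be bounded, open and convex, and let $B\subset\mathbf R^2$ be the open disc of radius 2 about the origin. Let $g$ be a strictly convex differentiable function on $P\times B$ without traps. We regard $\mathbf R^d$ and $\mathbf R^2$ as subspaces of their product. For $x\in P$ put

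$$\|h\|_x^2=\nabla^2g(x,0)[h,h],\qquad\sigma(x)=\min\{\|v\|_x: v\in\mathbf R^2,\ |v|=1\},$$

and for $w\in\mathbf R^d$ put

$$|w|_x=\inf\{\lambda>0:x\pm w/\lambda\in P\}.$$

The symbol $\partial_w$ denotes differentiation with respect to $x$ in direction $w$.

**Lemma.** *For $h,w\in\mathbf R^d$, the following hold wherever the derivatives exist, hence almost everywhere on each segment in $P$ parallel to $w$:*

$$\big|\partial_w\|h\|_x\big|\le3|w|_x\|h\|_x+2|h|_x\|w\|_x+5\|h\|_x\|w\|_x/\sigma(x),\tag{8}$$

$$\partial_w\sigma(x)\le\sigma(x)+7\|w\|_x\quad\text{if }x+w\in P,\tag{9}$$

$$|\partial_w\sigma(x)|\le|w|_x\,\sigma(x)+7\|w\|_x.\tag{10}$$

**Proof:** Extend the definitions of $\|\cdot\|$ and $\sigma$ to points $\xi=(x,y)$ with $|y|<1$. The differentiated functions are locally Lipschitz and the right-hand sides are continuous. It therefore suffices to treat almost every $\xi$: one integrates along almost all segments parallel to $w$ and passes to the limit.

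By Rademacher's theorem we may assume that $\nabla^2g$ and $\sigma$ are differentiable at $\xi$. Let $T$ be the third derivative of $g$ there, a symmetric trilinear form. Norms $\|\cdot\|$ and orthogonality refer to $\nabla^2g(\xi)$.

For the moment let $h,w$ be vectors of $\mathbf R^{d+2}$. If $h\perp w$, then

$$\langle\nabla g(\xi+th)-\nabla g(\xi),w-th\rangle=\tfrac12t^2\big(T[h,h,w]-2\|h\|^2\big)+o(t^2).$$

The points $\xi\pm th$, $\xi$ and $\xi+w$ do not form a trap, so

$$T[h,h,w]\le2\|h\|^2\quad\text{if }h\perp w\text{ and }\xi+w\in P\times B.\tag{11}$$

Extend the gauge by $|(w',w'')|_x=|w'|_x+|w''|$, and put $|w|_*=|w|_x+\|w\|/\sigma$. By (11), $|T[h,h,w]|\le2|w|_x\|h\|^2$ whenever $h\perp w$.

Given $w$ with $\|w\|=1$, choose $v\in\mathbf R^2$ with $v\perp w$ and $\|v\|=1$. Then $w+v\perp w-v$ and $|w\pm v|_x\le|w|_*$. We have the identity

$$2T[w,w,w]=T[w+v,w+v,w-v]+T[w-v,w-v,w+v]+2T[v,v,w],$$

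and each of its three terms is at most $4|w|_*$ in absolute value. By homogeneity,

$$|T[w,w,w]|\le6|w|_*\|w\|^2\quad\text{for all }w.\tag{12}$$

Write $T(w)=T[w,w,w]$, so that $6T[h,h,w]=T(w+h)+T(w-h)-2T(w)$. Applying (12) with $\|h\|=\|w\|=1$ and rescaling gives

$$|T[h,h,w]|\le6|w|_*\|h\|^2+4|h|_*\|h\|\|w\|.$$

Division by $2\|h\|$ yields (8).

For (9), let $w\in\mathbf R^d$ with $x+w\in P$. Choose $v\in\mathbf R^2$ with $|v|=1$ and $\|v\|=\sigma$. Write $w=w^\perp+cv$ with $w^\perp\perp v$, so that $|c|\le\|w\|/\sigma$. Then $\xi+w^\perp/(1+|c|)\in P\times B$. Since $|v|_*=2$, (11) and (12) give

$$2\sigma\,\partial_w\sigma=T[v,v,w]\le2(1+|c|)\sigma^2+12|c|\sigma^2.$$

This proves (9). Applying it to multiples of $\pm w$ gives (10). □

## 3. A zone on which every Legendre function has a trap

**3.1.** Let $\psi$ be the Cantor function, extended by 0 on $(-\infty,0]$ and by 1 on $[1,\infty)$. Put

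$$\varphi(a)=\int_0^a\psi,\qquad p=\log_36\in(1,2).$$

Then $\varphi$ is convex and $|\psi(a)-\psi(b)|\le2|a-b|^{p-1}$. For an integer $N\geq1$ and $(a,t)\in\mathbf R^N\times\mathbf R$, define

$$\delta(a,t)=t-\frac1N\sum_{i=1}^N\varphi(a_i),\qquad P=\{x\in(-7N,7N)^{N+1}:\delta(x)>0\}.$$

Our zone will be a Cartesian power of $P$. We write $e=(0,1)$ for the vertical unit vector and put $L=N^{1/p}$. *In this section $C$ and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $N$.*

A *node of level* $k\ge0$ is a point $x=(a,t)$ such that $\delta(x)=6^{-k}/30$ and each $a_i$ is the midpoint of one of the $2^k$ intervals of length $3^{-k}$ in Cantor's construction. There is one node $x^0$ of level 0. To a node of level $k$ we attach the basis

$$u_0=6^{-k}e,\qquad u_i=3^{-k-1}\big(e_i,\psi(a_i)/N\big)\quad(1\le i\le N),$$

where $e_i$ are the coordinate vectors of $\mathbf R^N$, and the norm

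$$\Big[\sum_{i=0}^Ns_iu_i\Big]=|s_0|+\Big(\frac1N\sum_{i=1}^N|s_i|^p\Big)^{1/p}.$$

In these coordinates,

$$6^k\delta\Big(x+\sum_{i=0}^Ns_iu_i\Big)=\frac1{30}+s_0-\frac1N\sum_{i=1}^Nb_i(s_i),\tag{13}$$

where

$$b_i(s)=6^k\big(\varphi(a_i+3^{-k-1}s)-\varphi(a_i)-3^{-k-1}s\,\psi(a_i)\big).$$

The Hölder estimate gives $0\le b_i(s)\le|s|^p/3$. Self-similarity and symmetry of $\psi$ give $b_i(\pm1)=\int_{1/2}^{5/6}(\psi-\frac12)=\frac1{36}$.

Since $\frac1{30}-\frac1{36}=\frac1{180}$, the points $x+\sum_{i=1}^N\varepsilon_iu_i$ with $\varepsilon_i=\pm1$ are nodes of level $k+1$. We call them the *children* of $x$. Because $\psi(a_i\pm3^{-k-1})=\psi(a_i)\pm2^{-k-2}$, the basis at a child is

$$u_0'=\frac{u_0}6,\qquad u_i'=\frac{u_i}3+\frac{\varepsilon_iu_0}{36N}.\tag{14}$$

**3.2.** For a node $x$ of level $k$, consider the convex set

$$R(x)=\{y:[y-x]\le4,\ 6^k\delta(y)\ge1/360\}.$$

**Lemma.**

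(i) *The function $6^k\delta$ is $C$-Lipschitz for $[\,\cdot\,]$ on $\{y:[y-x]\le5\}$. Also $R(x)\subset P$, and $|w|_y\le C[w]$ for $y\in R(x)$.*

(ii) *If $z$ is a descendant of $x$, or a limit of descendants, then $z+te\in R(x)$ for $6^{-k-1}\le t\le6^{-k}$. If $z$ is a child, this holds for $0\le t\le6^{-k}$.*

**Proof:** (i) By (13), the concave function $6^k\delta$ is bounded by an absolute constant on the $[\,\cdot\,]$-ball of radius 6 about $x$. Hence it is $C$-Lipschitz on the ball of radius 5. That ball lies in the cube defining $P$. Thus $y\pm w\in P$ whenever $y\in R(x)$ and $[w]$ is below an absolute constant.

(ii) The coordinates of $z-x$ satisfy $|s_i|\le3/2$ for $i\ge1$. Since $0\le6^k\delta(z)\le1/30$, (13) gives $|s_0|\le3/4$. So $[z+te-x]\le4$. The bound on $\delta$ follows from $\delta(z+te)=\delta(z)+t$. □

**3.3.** In Sections 3.3–3.5, $g$ is a strictly convex differentiable function on $P\times B$ without traps. We use the notation of Section 2.3 and write $g(y)$ for $g(y,0)$. For a node $x$ put

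$$S(x)=\|u_0\|_x^2+\frac{L^2}N\sum_{i=1}^N\|u_i\|_x^2.$$

**Lemma.** *There is an absolute constant $c_0>0$ with the following property. If a node $x$ satisfies*

$$N\sqrt{S(x)}\le c_0\,\sigma(x),\tag{15}$$

*then, for $y,\,y+w\in R(x)$ and $h\in\mathbf R^{N+1}$,*

$$\sigma(y)\ge\sigma(x)/C,\qquad\|h\|_y\le CN\sqrt{S(x)}\,[h],\tag{16}$$

$$\|h\|_{y+w}\le(1+C[w])\|h\|_y+C[h]\,\|w\|_y.\tag{17}$$

**Proof:** Let $\beta(y)=\max\{\|h\|_y:[h]\le1\}$. Since $L^2\ge N$, every $\|u_i\|_x$ is at most $\sqrt{S(x)}$. Hence $\beta(x)\le N\sqrt{S(x)}$.

Follow the segment from $x$ to a point of $R(x)$, parametrized by $[0,1]$. As long as $\beta\le\sigma$, inequalities (8) and (10) and Lemma 3.2(i) bound the derivatives of $\ln\beta$ and $\ln\sigma$ by an absolute constant. If $c_0$ is small, the ratio $\beta/\sigma$ therefore never reaches 1. This proves (16).

With $\beta\le\sigma$ on $R(x)$, inequality (8) becomes

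$$\big|\partial_w\|h\|_y\big|\le C[w]\,\|h\|_y+C[h]\,\|w\|_y.\tag{18}$$

On the segment from $y$ to $y+w$ we have $[w]\le8$. Apply Gronwall's inequality to (18), first with $h=w$ and then with general $h$. This gives (17). □

**3.4.** The next lemma is the central estimate. Its factor $1/7$ is smaller than the factor $1/6$ by which $\delta$ decreases from a node to a child.

**Lemma.** *If $N$ exceeds an absolute constant, every node $x$ satisfying (15) has a child $x'$ with $S(x')\le S(x)/7$.*

**Proof:** We use two independent centred random vectors. The first is $Y=\sum_{i=1}^N\varepsilon_iu_i$, with independent uniform signs. The second, $V$, takes each of the values $\pm u_0$ with probability $1/4$ and each of the values $\pm Lu_i$, $1\le i\le N$, with probability $1/(4N)$. Then $[Y]=[V]=1$.

Keep the basis at $x$ fixed, and put

$$\Sigma(y)=2\,\mathbf E\|V\|_y^2=\|u_0\|_y^2+\frac{L^2}N\sum_{i=1}^N\|u_i\|_y^2,\qquad\zeta=\frac N{L^2}=N^{1-2/p}.$$

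Thus $\Sigma(x)=S(x)$, and $\mathbf E\|Y\|_y^2\le\zeta\Sigma(y)$ for each fixed $y$.

By concavity, $6^k\delta\ge1/180$ on the segment from $x$ to $x+Y$, where $k$ is the level of $x$. By Lemma 3.2(i), if $\eta>0$ is below an absolute constant, all points $x+sY+s'\eta V$ with $s,s'\in[0,1]$ lie in $R(x)$. Define the nonnegative quantities

$$G(y)=\mathbf E\,g(y+\eta V)-g(y),\qquad J(y)=\mathbf E\,g(y+Y)-g(y).$$

Computing $\mathbf E\,g(x+Y+\eta V)-g(x)$ in the two possible orders gives

$$\mathbf E\,G(x+Y)+J(x)=G(x)+\mathbf E\,J(x+\eta V).\tag{19}$$

Let $y$ be $x$ or a child. By (17), used in both directions, $\|V\|_{y+s\eta V}=(1+O(\eta))\|V\|_y$ for $0\le s\le1$. Taylor's formula gives

$$G(y)=\tfrac14\eta^2\,(1+O(\eta))\,\Sigma(y).\tag{20}$$

Now let $y$ be a value of $x+\eta V$. By (17), $\|Y\|_{y+sY}\le C\|Y\|_y$ for $0\le s\le1$, so Taylor's formula gives $J(y)\le C\zeta\Sigma(y)$. Again by (17), $\Sigma(x+\eta V)\le C\big(S(x)+\|V\|_x^2\big)$. Therefore

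$$\mathbf E\,J(x+\eta V)\le C\zeta S(x).\tag{21}$$

Combining (19)–(21), we obtain

$$\mathbf E\,\Sigma(x+Y)\le\big(1+C\eta+C\zeta/\eta^2\big)S(x).$$

Since $p<2$, we have $\zeta\to0$ as $N\to\infty$. Choose first $\eta$ and then $N$ so that the factor on the right is at most $1.05$. Some child $x'$ then has $\Sigma(x')\le1.05\,S(x)$.

By (14), Minkowski's inequality and $L\le N$,

$$\sqrt{S(x')}\le\tfrac13\sqrt{\Sigma(x')}+\frac L{36N}\|u_0\|_{x'}\le\tfrac{13}{36}\sqrt{\Sigma(x')}.$$

Finally, $1.05\,(13/36)^2<1/7$. □

**3.5.** Fix $N$ as in Lemma 3.4. To iterate that lemma we must keep $\sigma$ bounded below, and for this we use the one-sided inequality (9).

**Proposition.** *There is $\varepsilon>0$, independent of $g$, with the following property. If $\sigma(x^0)\ge1$ and $S(x^0)\le\varepsilon^2$, then there is $z\in\partial P$ such that $z+e\in P$ and $\frac d{dt}g(z+te)$ is bounded on $(0,1]$.*

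**Proof:** We construct nodes $x^k$, each a child of the previous one, that satisfy (15) and $S(x^k)\le7^{-k}\varepsilon^2$. The node $x^0$ qualifies if $N\varepsilon\le c_0$.

Suppose $x^0,\dots,x^{k-1}$ qualify. Lemma 3.4 supplies a child $x^k$ with the required bound on $S$, and it remains to check (15). For $j<k$, (16) gives

$$\|e\|_y\le CN\varepsilon\,6^j\,7^{-j/2}\qquad(y\in R(x^j)).\tag{22}$$

By Lemma 3.2(ii), $x^k+te\in R(x^j)$ for $6^{-j-1}\le t\le6^{-j}$, and $x^k+te\in R(x^{k-1})$ for $0\le t\le6^{-k}$. Summing (22) over these intervals yields

$$\int_0^1\|e\|_{x^k+te}\,dt\le CN\varepsilon.$$

Inequality (9) applies with $w=e$ along this segment. Also $x^k+e\in R(x^0)$, so $\sigma(x^k+e)\ge1/C$ by (16). Gronwall's inequality gives

$$\sigma(x^k)\ge\tfrac13\sigma(x^k+e)-7\int_0^1\|e\|_{x^k+te}\,dt\ge c_1-CN\varepsilon,$$

with an absolute constant $c_1>0$. If $\varepsilon$ is small enough, independently of $k$, then $N\varepsilon\le c_0(c_1-CN\varepsilon)$. So (15) holds at $x^k$, and the induction continues.

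The nodes converge to a point $z$ with $\delta(z)=0$. Thus $z\in\partial P$ and $z+e\in P$. By (22) and Lemma 3.2(ii),

$$\int_0^1\frac{d^2}{dt^2}g(z+te)\,dt=\int_0^1\|e\|_{z+te}^2\,dt\le CN^2\varepsilon^2\sum_{j\ge0}(6/7)^j<\infty.\qquad\square$$

**3.6.** A function on a high Cartesian power of $P$ always has an affine restriction that, after scaling, meets the initial conditions of Proposition 3.5. This gives the main result.

**Theorem.** *There is an integer $n_0$ such that, for each $n\ge n_0$, some nonempty bounded open convex set $K\subset\mathbf R^n$ has the following property. For every Legendre function with zone $K$ there are compact convex sets $Q_1,Q_2\subset K$ whose intersection contains a ball, positive weights, and a nonempty open set of initial points from which the sequence (3) is constant after one step, at a point outside $Q_1\cup Q_2$.*

**Proof:** Let $K=P^m$ and $n_0=m(N+1)$, where $m$ is large. The requirements on $m$ below do not depend on the function. By Lemma 2.1 it suffices to show that every Legendre function $f$ with zone $K$ has a trap. Suppose that $f$ has none.

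By Proposition 2.2, the Hessian of $f$ at $o=(x^0,\dots,x^0)$ defines a Euclidean norm $\|\cdot\|$. Let $v_1$ maximize this norm over the cube $\{|v|_\infty\le1\}$. Decompose each vector orthogonally as $w=c(w)v_1+\pi w$. Maximality gives $|c(w)|\le|w|_\infty$, and hence $|\pi w|_\infty\le2|w|_\infty$.

Let $v_2$ maximize the norm over the intersection of the cube with $\ker c$, and put $\lambda=\|v_2\|\le\|v_1\|$. Define another Euclidean norm by

$$q(w)^2=c(w)^2+\|\pi w\|^2/\lambda^2.$$

Then $q(w)^2\le5|w|_\infty^2$, and $v_1,v_2$ are $q$-orthonormal. Also $\|w\|\ge\lambda q(w)$, with equality on $\ker c$.

For each $j\le m$, let $w_j$ maximize $q$ among the vectors of the cube supported in the $j$th factor. Averaging over signs gives

$$\sum_jq(w_j)^2=\mathbf E\,q\Big(\sum_j\pm w_j\Big)^2\le5.$$

Hence on one factor, which we identify with $\mathbf R^{N+1}$, we have $q(w)\le\alpha|w|_\infty$, where $\alpha=\sqrt{5/m}$. We take $m$ so large that $\alpha\le1/4$.

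Let $v_i'$ be $v_i$ with its component in this factor deleted. Then $q(v_i'-v_i)\le\alpha$. Consequently,

$$c(v_1')\ge\tfrac12,\qquad q(v_1')\le2,\qquad q(y_1v_1'+y_2v_2')\ge\tfrac12|y|\quad(y\in\mathbf R^2).$$

For $w$ in the chosen factor, put $Ew=w-c(w)v_1'/c(v_1')$. Then $Ew\in\ker c$, so

$$\|Ew\|=\lambda q(Ew)\le5\lambda\alpha|w|_\infty.$$

Choose $r>0$ such that the closed cube of radius $r$ about $x^0$ lies in $P$. Define the injective affine map

$$\Lambda(x,y)=o+E(x-x^0)+\frac r8(y_1v_1'+y_2v_2').$$

Its component in the chosen factor is $x$. For $x\in\overline P$ and $y\in B$, every other component is within $28N\alpha+r/2$ of $x^0$ in the maximum norm. This is at most $r$ for large $m$. Hence $\Lambda$ maps $P\times B$ into $K$ and $\partial P\times\{0\}$ into $\partial K$.

The function $g=(16/(r\lambda))^2f\circ\Lambda$ has no trap. The estimates above give, for this function,

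$$\sigma(x^0)\ge1,\qquad\|w\|_{x^0}\le80\alpha|w|_\infty/r\quad(w\in\mathbf R^{N+1}).$$

Thus $S(x^0)\le(1+L^2)(80\alpha/r)^2\le\varepsilon^2$ for large $m$. Proposition 3.5 now yields a segment from $\Lambda(z,0)\in\partial K$ to $\Lambda(z+e,0)\in K$ along which the derivative of $f$ is bounded. This contradicts (1).

For $n>n_0$, use $P^m\times(-1,1)^{n-n_0}$. By (1), a Legendre function with this zone restricts to a Legendre function on $P^m\times\{0\}$, so it has a trap. □

## 4. Low dimensions and comments

**4.1.** Some restriction on the dimension is necessary in Theorem 3.6.

**Proposition.** *Let $U\subset\mathbf R^n$ be nonempty, bounded, open and convex, with $n\le3$. There is a Legendre function with zone $U$ for which (3) converges to an almost common point, from every initial point in $U$, whenever the sets $Q_\omega$ have an almost common point in $U$.*

**Proof:** Let $\Gamma$ be the set of points at distance 1 from $\overline U$. It is the boundary of a convex body. Give it its surface measure, which is counting measure when $n=1$. For $s\in\Gamma$, let $\hat s$ be the nearest point of $\overline U$, and put $\ell_s(x)=\langle s-\hat s,\hat s-x\rangle$. This way of parametrizing the supporting hyperplanes follows Minty [10]. On $U$ we have $\ell_s(x)\ge\operatorname{dist}(x,\partial U)$. Define

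$$f(x)=|x|^2-\int_\Gamma\ln\ell_s(x)\,ds.$$

Given $b\in\partial U$, choose $s_0\in\Gamma$ with $\hat s_0=b$. Since $\langle s_0-b,\hat s-b\rangle\le0$,

$$\ell_s(b)\le\langle(s-\hat s)-(s_0-b),\hat s-b\rangle\le\tfrac14|s-s_0|^2.$$

As $\Gamma$ has dimension at most two, $\int_\Gamma ds/\ell_s(b)=\infty$. For $y,z\in U$, direct computation gives

$$\langle\nabla f(y),y-z\rangle=2\langle y,y-z\rangle+\int_\Gamma\Big(\frac{\ell_s(z)}{\ell_s(y)}-1\Big)ds,\tag{23}$$

$$D_f(z,y)\ge|z-y|^2+\int_\Gamma\Big(\frac{\ell_s(z)}{2\ell_s(y)}-1\Big)ds.$$

By Fatou's lemma, both expressions tend to infinity as $y\to b$. So $f$ is a Legendre function, and the sublevel sets of $D_f(z,\cdot)$ are compact in $U$.

The rest adapts the argument of [4, (35)–(37)]. Let $z\in U$ be an almost common point. The function $y\mapsto D_f(y,x)+D_f(z,y)$ differs from (23) by an affine function, so it is strictly convex. By (2), its value at $\Pi_{Q_\omega}(x)$ is at most $D_f(z,x)$ for almost every $\omega$. The projections are measurable in $\omega$, as in [4, Section 1.2], and Jensen's inequality gives

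$$D_f(\Pi(x),x)+D_f(z,\Pi(x))\le D_f(z,x).\tag{24}$$

Hence the iterates stay in a compact subset of $U$, and $x^{k+1}-x^k\to0$.

By (2) and strong convexity, $2|\Pi(x)-\Pi(x')|\le|\nabla f(x)-\nabla f(x')|$. So $\Pi$ is continuous, and any cluster point $x^*$ is a fixed point. At $x=x^*$ there is equality in (24). Strict convexity in Jensen's inequality then forces $\Pi_{Q_\omega}(x^*)=x^*$ almost surely, so $x^*$ is an almost common point. Taking $z=x^*$ in (24) shows that the whole sequence converges to $x^*$. □

**4.2.** Under-relaxation does not remove the failure in Theorem 3.6. Near the point $x$ of Lemma 2.1, a step $x'\mapsto x'+\lambda(\Pi(x')-x')$ with $0<\lambda\le1$ moves straight towards $x$. The iterates therefore never leave a small ball about $x$ that misses both sets.

**4.3.** The same argument gives a statement that does not involve projections. For each $M>0$ there is $N$ such that $P$ carries no $C^3$ Legendre function with

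$$|\nabla^3f(x)[w,w,w]|\le M\,|w|_x\,\nabla^2f(x)[w,w]\qquad(x\in P,\ w\in\mathbf R^{N+1}).$$

This is a compatibility condition of the kind used by Nesterov and Nemirovskii [11]. To see the claim, add $|x|^2$ to $f$ and polarize as in Lemma 2.3. This gives (18) on every set $R(x)$, with constants depending only on $M$. The second estimate in (16), estimate (17) and Lemma 3.4 then hold at every node, without condition (15). The last step of Proposition 3.5 contradicts (1).
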